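\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{la}{Lemma}[section]
\newtheorem{thm}[la]{Theorem}
\newtheorem{cor}[la]{Corollary}
\newtheorem{den}{Definition}
\newtheorem{example}{Example}
\def\proof{\noindent{\bf Proof.\quad}}
\def\qed{\hspace*{\fill}\vrule height6pt width4pt depth0pt\medskip}

\title{A Triple-Exponential Alphabet Threshold for Additive Disjunct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}
Additive $(w,d)$-disjunct matrices over $\{0,\dots,q-1\}$ are pooling designs that use several copies of an item in a test and can be decoded item by item. We determine, up to a logarithmic factor over a wide range of alphabets, the least number of rows of such a matrix with $n$ columns. Fix $w>0$ and $0<\varepsilon<1$, let $d$ be large, and let $n$ be at least a large fixed power of $d$. If $\log_2\log_2q\le 2^{(1-\varepsilon)d}$, then $\Omega(d^2\log n/\log d)$ rows are necessary, while binary matrices achieve $O(d^2\log n)$. The threshold is sharp: if $\log_2\log_2q\ge 2^{(1+\varepsilon)d}$, then $2^{-\varepsilon d/2}\log n$ rows suffice for large $n$. For fixed $w$ and fixed $d\ge2$ we find the exact order for large $n$, uniformly in $q\ge4$. It is $1$ if $wd<1$, it is $1+\log n/\log q$ if $wd=1$, and it is $\log n/\log\log q+\log\log n$ if $wd>1$.

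\section{Introduction}

Group testing looks for a few positive items in a large collection by testing pools. In the multi-group testing model of Chang, Chen, Guo and Huang \cite{CCGH}, each item has a real status, a pool may contain up to $q-1$ copies of each item, and the outcome is the total status of the pool. A nonadaptive strategy is a $t\times n$ matrix $A=[a_{ix}]$ over $\{0,\dots,q-1\}$, with rows as tests and columns as items. At most $d$ items have nonzero status. The main decoding algorithms of \cite{CCGH} rest on the following structure.

\begin{den}
Let $w>0$. A set $Y$ of items {\em covers} an item $x\notin Y$ in row $i$ if
$$a_{ix}\le w\sum_{y\in Y}a_{iy}.$$
The matrix is {\em additive $(w,d)$-disjunct} if no item is covered in all rows by a set of at most $d$ other items. The least number of rows of such a $q$-ary matrix with $n$ columns is denoted by $g(n,w,d,q)$.
\end{den}

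This condition is forced by a natural requirement. Let the possible nonzero statuses be $0<c_1<\dots<c_m$, and call a decoder {\em monotone} if raising outcomes never removes an item from its list of positives. When $A$ is additive $(c_m/c_1,d)$-disjunct, the one-sided decoder of \cite{CCGH} for finding the positives is correct and monotone. Conversely, suppose that $|Y|\le d$ and $Y$ covers $x$ in all rows, with $w=c_m/c_1$. Status $c_1$ on $x$ alone then gives outcomes no larger than status $c_m$ on $Y$, so every monotone decoder errs on one of these inputs. Thus $g(n,c_m/c_1,d,q)$ is exactly the number of tests needed for monotone decoding.

\subsection*{Motivation and related work}

The reason for allowing several copies is to save tests. Yet the additive disjunct matrices constructed in \cite{CCGH} come from conventional disjunct matrices \cite{KS} and save only a lower-order term, and the authors ask for better constructions. They note that $g=O(d^2\log n)$ for $w\ge1$. Their lower bound $\Omega(d^2\log n/\log d)$ requires $w\ge q-1$, in which case the problem is the binary one. They also propose the range $0<w<1$ for study.

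The same question concerns the SQ-disjunct codes of Emad and Milenkovic \cite{EM}, where the two sides of the covering inequality, with $w=1$, pass through a nondecreasing quantizer before being compared. Every such code is additive $(1,d)$-disjunct, so our lower bounds apply to it whatever the quantizer.

Two extreme cases are classical. For $q=2$ and $w\ge1$ we have $d$-disjunct matrices, for which the lower bound is due to D'yachkov and Rykov \cite{DR}, with short proofs by Ruzsa \cite{R} and F\"uredi \cite{F}. For $q=2$ and $w<1$ we have superimposed codes of a type used in threshold group testing \cite{DRDL}.

At the other extreme, let $w\ge1$ and let $q$ be unrestricted. A row can then be replaced by a linear order of the items, and a linear order by a rapidly increasing row. So $g$ becomes Dushnik's number \cite{D}: the least number of linear orders such that each item lies above any $d$ others in one of them. This is also the order dimension of $1$-sets versus $d$-sets. A lexicographic construction of Hajnal and Spencer \cite{S} gives $O(d2^d\log\log n)$ orders. Kierstead \cite{K} proved lower bounds of order $2^d\log\log n$ for $d$ somewhat below $\log\log n$, and of order $d^2\log n/\log d$ for $d$ well above $\log\log n$ and below $\sqrt n$. His work is the closest to ours. These results do not say at which alphabet size the binary behavior ends, or what happens for nonbinary matrices when $w<1$.

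\subsection*{Our contribution}

Logarithms are to base $2$ unless a base is shown. Throughout, $d,q\ge2$, $n\ge4$, and
$$\kappa=\min\{w,1\}\,d,\qquad \beta=\max\{2,w\},$$
$$L=2+\lfloor\log_\beta(q-1)\rfloor,\qquad H=\frac{\log n}{\log L}+\log\log n .$$
The number $L$ counts the orders of magnitude available to an entry. Our main result is that for every $0<\varepsilon\le1/2$ there is a $C$ such that, whenever $\kappa\ge C$ and $n\ge d^C$, and for every $q$,
\begin{equation}\label{main}
\begin{split}
\frac1C\min\left\{\frac{\kappa^2\log n}{\log\kappa},\ 2^{(1-\varepsilon)d}H\right\}&\le g(n,w,d,q)\\
&\le C\min\left\{\kappa^2\log n,\ (d\log d)\,2^dH\right\}.
\end{split}
\end{equation}
Hence, for fixed $w$ and large $d$, nonbinary entries save at most a factor $O(\log d)$ while $\log\log\log q\le(1-\varepsilon)d$. Once $\log\log\log q\ge(1+\varepsilon)d$, they save a factor exponential in $d$ for large $n$.

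Three further results complete the picture. First, for $w\ge1$ and below the threshold, an optimal additive disjunct matrix yields a conventional $\Omega(d/\log\log d)$-disjunct matrix with the same number of rows and at least $n/d$ columns. Second, a triple-exponential barrier persists for all $wd\ge1+\delta$, with $\delta>0$ fixed. Both statements assume that $d$ is large and $n\ge d^C$. Third, for fixed $w$ and $d$ we determine the order of $g$ in both $n$ and $q$, and find a transition at $wd=1$.

The lower bounds use the counting of exceptional columns from the own-subset method \cite{R,F}, the halving idea behind exponential lower bounds for Dushnik's number (see \cite{K}), and multiplicative weights \cite{AHK}. The main construction modifies the Hajnal--Spencer orders so that a row takes few distinct values, however large $n$ is.

Section 2 develops the tools and treats $w\ge1$. Section 3 proves the lower bounds for general $w$. Section 4 contains the constructions, which do not depend on the earlier sections, and draws the conclusions.

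\section{The case $w\ge1$}

We begin with three lemmas that hold for all $w>0$ and every $q$-ary $t\times n$ matrix. Put $r=\lceil1/w\rceil$. An item $y\ne x$ {\em reaches} $x$ in row $i$ if $a_{iy}\ge a_{ix}$. For $x\notin Y$, let $U(x,Y)$ be the set of rows in which fewer than $r$ members of $Y$ reach $x$. Then $Y$ covers $x$ in every row outside $U(x,Y)$. A covered row stays covered when $Y$ is enlarged, so covering sets found at different steps need not be disjoint.

\begin{la}\label{half}
Fix nonnegative weights on the rows. For all but at most $2d$ items $x$, there are $d$ other items each of which reaches $x$ in rows carrying at least half of the total weight.
\end{la}
\proof Of any two items, one reaches the other in rows carrying at least half of the weight. A set of $2d+1$ exceptions would contain $d(2d+1)$ pairs, so one of its members would be reached in this way by $d$ others. \qed

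\begin{la}\label{start}
Let $s\ge1$ be an integer. For all but at most $s$ items $x$, there is a set $Y$ of $s$ other items with $|U(x,Y)|\le rt/(s+1)$.
\end{la}
\proof Suppose that $X$ is a set of $s+1$ exceptions. In each row, sort $X$ by decreasing entries. Every item after the first $r$ is reached by at least $r$ others. Hence $\sum_{x\in X}|U(x,X\setminus\{x\})|\le rt$, and some member of $X$ is not an exception. \qed

The next proof uses the Erd\H{o}s--Szekeres theorem \cite{ES}: a sequence of more than $m^2$ numbers has a weakly monotone subsequence of more than $m$ terms.

\begin{la}\label{finish}
Let $U$ be a set of $u$ rows. For all but at most
$$\min\{2rL^u,\ (2r)^{2^u}\}$$
items $x$, some set of at most $2r$ other items covers $x$ in all rows of $U$. If $u\le H/8$ and $\log n\ge16r^2$, the number of exceptions is at most $2rn^{1/4}$.
\end{la}
\proof Give the entry $0$ level $0$, and an entry $a\ge1$ level $1+\lfloor\log_\beta a\rfloor$. There are at most $L$ levels. Among more than $2rL^u$ exceptions, some $2r+1$ have the same levels on $U$. Entries of one level are within a factor $\beta$ of each other, and $2rw\ge\beta$. So any one of these items is covered on $U$ by the rest, a contradiction.

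Among more than $(2r)^{2^u}$ exceptions, $u$ applications of the Erd\H{o}s--Szekeres theorem give a sequence of $2r+1$ items that is monotone in every row of $U$. The middle item is reached by at least $r$ others in each such row, again a contradiction.

If $u\le H/8$, then $L^u\le n^{1/4}$ or $2^u\le(\log n)^{1/4}$. In the second case $(2r)^{2^u}\le n^{1/4}$, because $\log(2r)\le r\le\frac14(\log n)^{3/4}$. \qed

For the remainder of this section $w\ge1$, so $r=1$. Repeated halving gives a bound suited to very large alphabets.

\begin{thm}\label{large}
If $w\ge1$ and $n\ge d^{16}$, then
$$g(n,w,d,q)\ge\min\left\{\tfrac14\log n,\ 2^{d-5}H\right\}.$$
\end{thm}
\proof Suppose that a matrix has fewer rows than this. There are at most $n^{1/4}$ sets of rows. Discard the exceptions of Lemma \ref{half} for the indicator weights of all these sets, and those of Lemma \ref{finish} for all sets of size at most $H/8$. At most $n^{1/4}(2d+2n^{1/4})<n$ items are discarded.

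For a remaining item $x$, apply Lemma \ref{half} to the uncovered rows $d-2$ times in succession. At most $2^{2-d}t\le H/8$ rows stay uncovered, and two more items cover them. So the matrix is not additive $(w,d)$-disjunct. \qed

Below the threshold we can compare $g$ directly with the binary problem, although the exact order of the latter is unknown. Note that $g(n,1,m,2)$ is the least number of rows of a conventional $m$-disjunct matrix with $n$ columns.

\begin{thm}\label{binary}
For every $0<\varepsilon\le1/2$ there is a $C$ with the following property. Let $w\ge1$, $d\ge C$, $n\ge d^C$ and $\min\{\log L,\log n\}\le2^{(1-\varepsilon)d}$. Then, with $m=\lfloor\varepsilon d/(30\log\log d)\rfloor$,
$$g(\lceil n/d\rceil,1,m,2)\le g(n,w,d,q)\le g(n,1,d,2).$$
\end{thm}
\proof A conventional $d$-disjunct matrix is additive $(w,d)$-disjunct, which gives the second inequality. For the first, take an additive $(w,d)$-disjunct matrix with $t=g(n,w,d,q)$ rows, and put
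$$b=\left\lfloor\frac{\log n}{12\log d}\right\rfloor,\qquad s=\lfloor\varepsilon d/4\rfloor .$$
For large $C$ we have $b,m\ge1$. Theorem \ref{con1} gives $t=O(d^2b\log d)$. The number of sets of at most $b$ rows is therefore at most $(e(1+t/b))^b\le d^{3b}\le n^{1/4}$.

Discard the exceptions of Lemma \ref{half} for the indicators of these sets, those of Lemma \ref{start} for $s$, and those of Lemma \ref{finish} for all sets of at most $b/\log L$ rows. At most $2dn^{1/4}+s+2^{b+1}n^{1/4}\le n/2$ items are discarded.

Call a nonempty set $U$ of rows {\em hard} for $x$ if every other item reaches $x$ in fewer than $|U|/(3m)$ rows of $U$. We claim that each remaining item $x$ has a hard set. If not, we cover $x$ as follows.
\begin{enumerate}
\item By Lemma \ref{start}, some $s$ items leave at most $t/s$ rows uncovered.
\item As no set is hard, $s$ further items multiply this number by at most $e^{-s/(3m)}\le(\log d)^{-2}$. For large $d$ at most $sb/2$ rows are left.
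\item While more than $b$ rows are left, choose $b$ of them and cover at least half of these by one item. This takes at most $s$ items.
\item Halve the remaining set $\lceil(1-\varepsilon)d\rceil$ times. At most $b2^{-(1-\varepsilon)d}$ rows are left. By hypothesis, this number is less than $1$ or at most $b/\log L$. Two more items suffice to cover these rows.
\end{enumerate}
We have used at most $3s+\lceil(1-\varepsilon)d\rceil+2\le d$ items. This contradiction proves the claim.

Choose a hard set $U_x$ for each remaining $x$. Sets of at most $b$ rows can be halved, so $b<|U_x|\le t\le d^3b$. Hence at least $n/(2\lceil3\log d\rceil)\ge n/d$ items have hard sets whose sizes are within a factor $2$ of each other. Let $x,y$ be two of them. In each row of $U_x\cap U_y$ one of the two reaches the other, so
$$|U_x\cap U_y|<\frac{|U_x|+|U_y|}{3m}\le\frac{|U_x|}{m}.$$
None of these sets is contained in the union of $m$ others. Their indicator vectors are the columns of an $m$-disjunct matrix with $t$ rows. \qed

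When $\log\log n\le(1-\varepsilon)d$, the theorem allows $q$ to be unrestricted. It then gives an approximate converse to the known bound on Dushnik's number by disjunct matrices \cite[Proposition 4.1]{SV}.

\section{The general case}

When $w<1$, a row may have to be reached $r>1$ times. Building $r$ separate covers would leave only $d/r$ items for each, and would give a bound exponential in $\kappa$ only. To obtain the exponent $d$, we let all the halving steps act on a single system of weights.

\begin{thm}\label{lower}
For every $0<\varepsilon\le1/2$ there is a $C$ such that, if $\kappa\ge C$ and $n\ge d^C$, then for every $q$,
$$g(n,w,d,q)\ge\frac1C\min\left\{\frac{\kappa^2\log n}{\log\kappa},\ 2^{(1-\varepsilon)d}H\right\}.$$
\end{thm}
\proof We take $C$ large in terms of $\varepsilon$ and suppose that a matrix has $t$ rows, where $t$ is less than the stated bound. Note that $d\ge\kappa\ge C$ and $r\le2d/\kappa$. Put
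$$\lambda=\left\lceil\frac{12}\varepsilon\right\rceil,\quad b=\left\lfloor\frac{\log n}{12\lambda\log\kappa}\right\rfloor,\quad s=\left\lfloor\frac{\varepsilon d}6\right\rfloor,\quad u_0=\min\{b,t\}\,2^{-(1-\varepsilon)d}.$$
Then $b\ge1$, $t\le(24\lambda/C)\kappa^2b\le\kappa^2b$ and $u_0\le H/8$. The number of nonnegative integer weight vectors on the rows with total at most $\lambda b$ is
$$\binom{t+\lambda b}{\lambda b}\le\big(e(1+\kappa^2)\big)^{\lambda b}\le\kappa^{3\lambda b}\le n^{1/4}.$$
This also bounds the number of sets of at most $b$ rows.

Discard the exceptions of Lemma \ref{half} for all these weight vectors, those of Lemma \ref{start} for $s$, and those of Lemma \ref{finish} for all nonempty sets of at most $u_0$ rows. If a set of the last kind exists, then $\log n\ge b\ge2^{d/2}\ge16r^2$, so the final assertion of Lemma \ref{finish} applies. At most $2dn^{1/4}+d+2dn^{1/2}<n$ items are discarded. We cover a remaining item $x$ in four steps.

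{\it Step 1.} Lemma \ref{start} gives a set $Y$ of $s$ items with
$$|U(x,Y)|\le\frac{rt}{s+1}\le\frac{12t}{\varepsilon\kappa}.$$

{\it Step 2.} While $|U(x,Y)|>b$, choose $I\subseteq U(x,Y)$ of size $b$. Since $4r\le d$, there are $4r$ distinct items each reaching $x$ in at least $b/2$ rows of $I$. Add them to $Y$. If $f$ rows of $I$ are reached by at least $r$ of them, then $2rb\le4rf+r(b-f)$, so $f\ge b/3$. Each round thus removes at least $b/3$ rows from $U(x,Y)$. The number of items used in this step is at most
$$4r\cdot\frac3b\cdot\frac{12t}{\varepsilon\kappa}\le\frac{288\,dt}{\varepsilon\kappa^2b}\le\frac{6912\lambda}{\varepsilon C}\,d\le\frac{\varepsilon d}6 .$$

{\it Step 3.} Let $U=U(x,Y)$ be the set now left, so $|U|\le\min\{b,t\}$. If it is empty we are done. Otherwise we choose $m=\lceil(1-\varepsilon/2)d\rceil\le d$ distinct items one at a time. For $i\in U$, let $k_i$ count the items chosen so far in this step that reach $x$ in row $i$. Put
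$$W_i=\lambda^{-k_i},\qquad \Phi=\sum_{i\in U}W_i,\qquad p_i=\lfloor\lambda bW_i/\Phi\rfloor ,$$
and put $p_i=0$ outside $U$. Then $(\lambda-1)b\le\sum_ip_i\le\lambda b$. Lemma \ref{half} offers $d$ items for the weights $p_i$, and we choose one not yet used in this step.

Since $W_i\ge p_i\Phi/(\lambda b)$, the rows of $U$ in which the new item reaches $x$ have total $W$-weight at least $(1-1/\lambda)\Phi/2$. Their weights are divided by $\lambda$. So $\Phi$ is multiplied by at most
$$1-\frac12\left(1-\frac1\lambda\right)^2\le\frac12+\frac1\lambda\le2^{-1+\varepsilon/4}.$$
Initially $\Phi=|U|$, so at the end $\Phi\le|U|2^{-(1-3\varepsilon/4)d}$. A row with $k_i<r$ has weight at least $\lambda^{-r}$, and $\lambda^r\le\lambda^{2d/C}\le2^{\varepsilon d/4}$. Hence at most $u_0$ rows stay uncovered.

{\it Step 4.} Lemma \ref{finish} covers these rows with at most $2r$ items.

Altogether we have used at most $\varepsilon d/3+m+2r\le d$ items. The matrix is not additive $(w,d)$-disjunct. \qed

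If $wd$ is close to $1$, we cannot set aside $2r$ items for a final step. Instead, every new item will be required to imitate $x$ in the rows that have fallen behind.

\begin{thm}\label{near}
For every $0<\delta\le1$ there is a $C$ such that, if $wd\ge1+\delta$, $d\ge C$, $n\ge d^C$ and $\log\log q\le2^{d/C}$, then
$$g(n,w,d,q)\ge\frac{\kappa^2\log n}{C\log(2\kappa)} .$$
\end{thm}
\proof For large $C$ we have $2^{d/2}H\ge d^2\log n$. So Theorem \ref{lower} with $\varepsilon=1/2$ settles all $\kappa$ above an absolute constant. For the other values of $\kappa$ it suffices, after enlarging $C$, to rule out matrices with $t<(\log n)/C$ rows.

Put $\eta=\delta/20$. The {\em fine level} of an entry $a\ge1$ is $\lfloor\log_{1+\eta}a\rfloor$, and $0$ has a fine level of its own. For large $C$, the number $L'$ of fine levels satisfies $\log L'\le e^{\eta^2d}$. Define
$$\phi_i(x,y)=\frac{a_{iy}-a_{ix}}{a_{iy}+a_{ix}}\in[-1,1],$$
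with $0/0=0$. This function is antisymmetric in $x$ and $y$.

Consider triples consisting of a nonnegative integer weight vector $p$ of total at most $t/\eta$, a set $U$ of at most $te^{-\eta^2d}$ rows, and an assignment of fine levels to $U$. There are at most $2^{t+t/\eta}\cdot2^t\cdot2^t\le n^{1/4}$ triples. Fix one, and consider the items having the assigned levels on $U$. By the argument of Lemma \ref{half}, all but $2d$ of these items $x$ have $d$ others $y$ among them with $\sum_ip_i\phi_i(x,y)\ge0$. As $2dn^{1/4}<n$, some item $x$ is an exception for no triple.

We choose $d$ distinct items one at a time. Let $S_i$ be the sum of $\phi_i(x,y)$ over the items $y$ chosen so far, and put
$$W_i=e^{-\eta S_i},\quad\Phi=\sum_iW_i,\quad p_i=\left\lfloor\frac{tW_i}{\eta\Phi}\right\rfloor,\quad U=\{i:S_i<-3\eta d\}.$$
We maintain $\Phi\le te^{2\eta^2j}$ after $j$ choices. This implies $|U|\le te^{-\eta^2d}$. Hence there is an unused item $y$ that has the fine levels of $x$ on $U$ and satisfies $\sum_ip_i\phi_i(x,y)\ge0$. Allowing for the rounding, $\sum_iW_i\phi_i(x,y)\ge-\eta\Phi$. Since $e^{-\eta\phi}\le1-\eta\phi+\eta^2$ for $|\phi|\le1$, choosing $y$ multiplies $\Phi$ by at most $1+2\eta^2$, as required.

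One choice lowers $S_i$ by at most $1$, and by at most $\eta$ when $i\in U$. So at the end $S_i\ge-4\eta d-1$ for every $i$. For $z\ge0$ we have $z\ge1+2(z-1)/(z+1)$. Therefore, whenever $a_{ix}>0$, the chosen items satisfy
$$w\sum_y\frac{a_{iy}}{a_{ix}}\ge w(d+2S_i)\ge w(d-8\eta d-2)\ge(1+\delta)(1-\delta/2)\ge1 .$$
Rows with $a_{ix}=0$ are always covered. Thus $x$ is covered in all rows. \qed

For fixed $w$ and $d$, the only condition needed is $wd>1$.

\begin{thm}\label{fixed}
Fix $d\ge2$ and $w>1/d$. There are $c>0$ and $n_0$ such that $g(n,w,d,q)\ge cH$ for all $n\ge n_0$ and all $q$.
\end{thm}
\proof Put $\alpha=wd>1$, and define fine levels with base $\alpha$ in place of $1+\eta$. There are $O(L)$ of them. In any row, $d$ items with the same fine level as $x$ cover $x$. Suppose that an additive $(w,d)$-disjunct matrix has $t<cH$ rows, where $c$ is small and $n$ is large.

If $t\le2c\log n/\log L$, there are fewer than $n/d$ vectors of fine levels. Then $d+1$ items share one vector, which is impossible. So $t\le2c\log\log n$.

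Choose an integer $h\ge1$ with $\alpha^{h-1}\ge1/w$. Color each positive entry by its fine level modulo $h$, and give $0$ a separate color. At least $n/(h+1)^t\ge\sqrt n$ items have the same vector of colors. Among these, an item with a strictly higher fine level than $x$ in a row covers $x$ there by itself.

A sequence of more than $m^3$ numbers either repeats a value more than $m$ times or has more than $m^2$ distinct values. So it has a constant or strictly monotone subsequence of more than $m$ terms. Since $\sqrt n>d^{3^t}$, we can apply this to each row in turn. We obtain a sequence of $d+1\ge3$ items whose fine levels are constant or strictly monotone in every row. Its second item is covered in all rows by the other $d$, a contradiction. \qed

\section{Constructions of additive disjunct matrices}

We give three constructions. The first is the standard concatenation of Kautz and Singleton \cite{KS}, applied to a random code whose parameters depend on $\kappa$.

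\begin{thm}\label{con1}
If $wd\ge1$, then $g(n,w,d,2)=O(\kappa^2\log n)$, with an absolute constant.
\end{thm}
\proof Choose $n$ random words of length $m=\lceil2\kappa\log n\rceil$ over $Q=\lceil6\kappa\rceil$ symbols. With $a=\lceil m/\kappa\rceil$, two words agree in at least $a$ positions with probability at most $\binom maQ^{-a}\le(e/6)^a\le n^{-2}$. So there is a choice in which any two words agree in fewer than $m/\kappa$ positions.

Replace each symbol by a unit vector of length $Q$. The resulting matrix has $mQ$ rows and $m$ ones in each column. Let $x\notin Y$ and $|Y|\le d$. In the $m$ rows where $x$ has a one, the members of $Y$ have fewer than $dm/\kappa$ ones in total. In one of these rows they have fewer than $d/\kappa=1/\min\{w,1\}$ ones. If $w\le1$, this says that $x$ is not covered there. If $w>1$, the number of ones is zero, with the same conclusion. \qed

The second construction is lexicographic, like that in \cite{S}. Each position of a word now carries a symbol from a large set, but a row sees this symbol only through a random digit with $d$ values. Ties between digits cost only a constant factor in the probability of success.

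\begin{thm}\label{con2}
If $wd\ge1$, then, with an absolute constant,
$$g(n,w,d,q)=O\left(d\,2^d\left(\frac{\log d\,\log n}{\log L}+\log\log n\right)\right).$$
\end{thm}
\proof If $L<d^8$, this follows from Theorem \ref{con1}. Otherwise put
$$k=\min\{\lceil\log n\rceil,\ \lfloor\log_dL\rfloor-3\},\quad\sigma=\lceil n^{1/k}\rceil,\quad\theta=\lfloor wd\rfloor+1 .$$
Identify the items with distinct words $x=(x_1,\dots,x_k)$ over $\sigma$ symbols. For each row $i$, position $s$ and symbol $a$, choose $\xi_{i,s}(a)\in\{0,\dots,d-1\}$ uniformly and independently. Define
$$e_i(x)=\sum_{s=1}^k\xi_{i,s}(x_s)\,d^{k-s},\qquad a_{ix}=\theta^{e_i(x)} .$$
We have $\theta\le\beta d+1\le\beta^{d^2}$ and $d^{k+2}\le L/d\le L-2$. Hence $a_{ix}\le\beta^{L-2}\le q-1$. Since $\theta>wd$, a set $Y$ of at most $d$ items fails to cover $x$ in any row where $e_i(x)>e_i(y)$ for all $y\in Y$. This includes the case of empty $Y$.

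Let $Y$ be nonempty. For each $y\in Y$ record the triple $(s,x_s,y_s)$, where $s$ is the first position at which $x$ and $y$ differ. Call the set of these triples the {\em type} of $(x,Y)$. There are at most $(k\sigma^2)^d$ types. Say that row $i$ {\em serves} a type if $\xi_{i,s}(a)>\xi_{i,s}(a')$ for all its triples $(s,a,a')$. In that case $e_i(x)>e_i(y)$ for every pair $(x,Y)$ of this type and every $y\in Y$.

Suppose that a type has $j\ge1$ triples at position $s$. They have the same symbol $a$ and distinct symbols $a'\ne a$. By Jensen's inequality, their $j$ inequalities hold together with probability
$$\mathbb E\left[(\xi_{i,s}(a)/d)^j\right]\ge\left(\frac{d-1}{2d}\right)^j .$$
Different positions are independent. So a row serves the type with probability at least $2^{-d}(1-1/d)^d\ge2^{-d-2}$. By the union bound, all types can be served as soon as
$$t>2^{d+2}d\ln(k\sigma^2).$$
Finally, $\ln(k\sigma^2)=O(\log\log n+(\log n)/k)$, and $k\ge\min\{\log n,\frac12\log_dL\}$. \qed

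Theorems \ref{lower}, \ref{con1} and \ref{con2} together prove (\ref{main}). The third construction treats the critical value $w=1/d$ by Behrend's device of taking lattice points on a sphere \cite{B}.

\begin{thm}\label{con3}
Let $wd=1$ and $\tau=\log_qn$. Then
$$\tau-\log_qd\le g(n,w,d,q)\le\tau+\log(2\tau+6)+3 .$$
\end{thm}
\proof No column can occur $d+1$ times, so $n\le dq^t$.

For the upper bound, take $t=\lceil\tau+\log_q(2\tau+6)\rceil+2\le2\tau+6$. Among the nonzero vectors of $\{0,\dots,q-1\}^t$, at least
$$\frac{q^t-1}{t(q-1)^2}\ge\frac{q^{t-2}}t\ge n$$
have the same Euclidean norm. Use $n$ of them as columns. If $|Y|\le d$ and $Y$ covered the column $x$ in all rows, then
$\langle x,x\rangle\le\frac1d\sum_{y\in Y}\langle x,y\rangle<\langle x,x\rangle$, which is impossible. \qed

\begin{cor}
Fix $d\ge2$ and $w>0$. For all sufficiently large $n$, uniformly in $q\ge4$,
$$g(n,w,d,q)=\begin{cases}1&\mbox{if }wd<1,\\[1mm]
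\Theta\left(1+\dfrac{\log n}{\log q}\right)&\mbox{if }wd=1,\\[4mm]
\Theta\left(\dfrac{\log n}{\log\log q}+\log\log n\right)&\mbox{if }wd>1.\end{cases}$$
\end{cor}
\proof If $wd<1$, a single row of ones suffices. The case $wd=1$ follows from Theorem \ref{con3}. For $wd>1$, combine Theorems \ref{fixed} and \ref{con2} with $\log L=\Theta(\log\log q)$. \qed

\begin{cor}
Fix $w>0$ and $0<\varepsilon<1$. There is a $C$ such that the following hold for all $d\ge C$.
\begin{enumerate}
\item If $\log\log q\le2^{(1-\varepsilon)d}$ and $n\ge d^C$, then
$$\frac{d^2\log n}{C\log d}\le g(n,w,d,q)\le g(n,w,d,2)\le Cd^2\log n .$$
\item If $\log\log q\ge2^{(1+\varepsilon)d}$, then $g(n,w,d,q)\le2^{-\varepsilon d/2}\log n$ for all sufficiently large $n$.
\end{enumerate}
\end{cor}
\proof In the first case $2^{(1-\varepsilon/2)d}H\ge d^2\log n$ for large $d$. Apply Theorem \ref{lower} with $\varepsilon/2$, and Theorem \ref{con1}. In the second case Theorem \ref{con2} gives
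$$g=O\big((d\log d)2^{-\varepsilon d}\log n+d2^d\log\log n\big),$$
which implies the claim. \qed

The hypotheses of Theorems \ref{lower} and \ref{near} on $w$ cannot be weakened to $wd>1$. Very near the critical value the barrier disappears.

\begin{example}
Let $w=1/(d-\frac12)$ and $\ell=1+\lfloor\log_3(q-1)\rfloor$, where $q\ge4$. For $t$ divisible by $\ell$, take all columns that contain each of $1,3,\dots,3^{\ell-1}$ exactly $t/\ell$ times. Given $x$ and a nonempty set $Y$ of at most $d$ other columns, let $3^j$ be the largest value whose set of positions in some $y\in Y$ differs from that in $x$. In some row $x$ has the value $3^j$ and $y$ does not. No member of $Y$ has a larger value there, so the sum over $Y$ is at most $(d-\frac23)3^j<3^j/w$. Hence the matrix is additive $(w,d)$-disjunct, and it has $(1+o(1))\log n/\log\ell$ rows as $t\to\infty$, whatever $d$ is. \qed
\end{example}

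\subsection*{Concluding remarks}

Table 1 collects the bounds for $w\ge1$, the range used by the decoders of \cite{CCGH}. It assumes that $d\ge C$ and $n\ge d^C$, and it omits constants depending on $\varepsilon$.

\begin{table}[ht]
\centering
\caption{Bounds on $g(n,w,d,q)$ for $w\ge1$}
\medskip
\begin{tabular}{lcc}
\hline
range & lower bound & upper bound\\
\hline
$\log L\le2^{(1-\varepsilon)d}$ & $d^2\log n/\log d$ & $d^2\log n$\\
$2^dH\le\log n$ & $2^dH$ & $(d\log d)\,2^dH$\\
all $q$ & $\min\{\log n,2^dH\}$ & $d^2\min\{\log n,2^dH\}$\\
\hline
\end{tabular}
\end{table}

We have not closed the gaps in this table. At $q=2$, the factor $\log d$ in the first row is the classical gap for disjunct matrices, and Theorem \ref{binary} ties the whole row to that problem up to a factor $O(\log\log d)$ in the strength. For unrestricted $q$, Theorem \ref{con2} reduces the gap in the second row to the factor $d$ between the bounds of \cite{K} and \cite{S}. Two questions are also left open: the behavior of $g$ inside the window $\log\log L=(1-o(1))d$, and its dependence on $d$ for very large alphabets when $wd>1$ stays bounded.

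\end{document}
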